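# Exact Recovery of Sparse Probability Measures via a Primal Argument

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem of finding the sparsest probability vector with prescribed moments. Pilanci, El Ghaoui and Chandrasekaran gave a condition under which this vector is the unique maximizer of one coordinate. Their argument uses a dual linear program, a dual certificate and Farkas' lemma. We prove their theorem in a few lines without these tools, by subtracting two feasible vectors and normalizing the difference. Reversing the computation shows that the condition is also necessary. Finally, we show by an example that the geometric corollary stated with the theorem is false, and we give a correct geometric form of the condition.

## 1 Introduction

This note concerns the minimum cardinality problem

$$p^*=\min_{x\in F}\ \mathbf{card}(x),\qquad F:=\{x\in\mathbb R^n:\ Ax=b,\ 1^Tx=1,\ x\ge0\},\tag{1}$$

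where $A\in\mathbb R^{m\times n}$ has columns $a_1,\dots,a_n$ and $\mathbf{card}(x)$ counts the nonzero entries of $x$. All points of $F$ have the same $\ell_1$ norm, so $\ell_1$ minimization cannot distinguish between them. Pilanci, El Ghaoui and Chandrasekaran [1] proposed maximizing each coordinate over $F$ in turn. Other approaches to sparsity on the simplex appear in [2], [3]. The main theorem of [1], Theorem 3.1, gives a condition under which one of these linear programs solves (1). The only earlier proof known to us is the outline in [1], which proceeds through duality.

Our aim is to show that the theorem follows directly from the constraints. The underlying idea, examining the difference between a competitor and the desired solution, is standard. It appears in Mangasarian's uniqueness criterion for linear programs [4], applied to sparse recovery in [5], and in null space arguments for $\ell_1$ minimization. The closest argument we know is that of Khajehnejad, Dimakis, Xu and Hassibi for nonnegative vectors [6, Theorem 3.1 and Lemma 3.1]. What we add is the observation that the condition of [1] already ranges over all such differences, scaled to have unit mass off the support. None of the cited results is needed in our proofs.

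Section 2 states the condition, Section 3 proves the theorem and its converse, and Section 4 gives a counterexample to Corollary 3.2 of [1].

## 2 Optimizing one coordinate of a probability measure

Let $x^*$ solve (1) and let $S$ be its support. A set used as a subscript selects the corresponding entries of a vector or columns of a matrix. The linear programs of [1] are

$$\max_{x\in F}\ x_i,\qquad i=1,\dots,n.\tag{2}$$

Let $\hat x^{(i)}$ be any solution of the $i$'th program, and let $\hat x_{\min}$ be a vector of least cardinality among $\hat x^{(1)},\dots,\hat x^{(n)}$.

Define

$$D:=\{(u,y)\in\mathbb R^S\times\mathbb R^{S^c}:\ A_Su=A_{S^c}y,\ \ 1^Tu=1,\ \ 1^Ty=1,\ \ y\ge0\},\tag{3}$$

and, for $i\in S$,

$$\gamma_i:=\inf_{(u,y)\in D}u_i,\tag{4}$$

with $\gamma_i=+\infty$ when $D$ is empty. The recovery condition of [1] is $\gamma_i>0$. The variable $u$ is called $x$ there. As in [1], it is indexed by the columns of $A_S$ and has no sign constraint.

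## 3 Recovering the Sparsest Measure

The following is Theorem 3.1 of [1], with the same hypotheses and conclusion.

**Theorem 3.1.** *Suppose that $x^*$ is the only solution of (1) and that $\gamma_i>0$ for an index $i\in S$. Then $x^*$ is the only solution of the $i$'th program in (2).*

It has an immediate consequence for the selection scheme.

**Corollary 3.2.** *Under the same hypotheses, $\hat x_{\min}=x^*$.*

*Proof.* Let $z\in F$ with $z\ne x^*$, and let $t:=1^Tz_{S^c}$ be its mass outside $S$. Then $t>0$, since otherwise $z$ would be supported in $S$ and would be a second solution of (1). Put

$$u:=\frac{x^*_S-z_S}{t},\qquad y:=\frac{z_{S^c}}{t}\ge0.\tag{5}$$

The equation $Ax^*=Az$ gives $A_Su=A_{S^c}y$, and $1^Tx^*=1^Tz$ gives $1^Tu=1^Ty=1$. Hence $(u,y)\in D$, and

$$x_i^*-z_i=t\,u_i\ \ge\ t\,\gamma_i>0.\tag{6}$$

This proves the theorem. The corollary follows because $\hat x^{(i)}=x^*$ and every other point of $F$ has larger cardinality. $\square$

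For comparison, the outline in [1] forms the dual of (2) and seeks a pair $(w,\lambda)$ with $A_S^Tw+\lambda1=e_i$ and $A_{S^c}^Tw+\lambda1>0$. It uses the optimality conditions to locate the support of a maximizer, and uniqueness in (1) to identify that maximizer. It then invokes Farkas' lemma and duality to connect the existence of $(w,\lambda)$ with $\gamma_i>0$. Of these steps, the proof above retains only the appeal to uniqueness.

Inequality (6) also gives $\gamma_i$ a meaning: a feasible measure that places mass $t$ outside $S$ loses at least $t\gamma_i$ in the objective.

### 3.1 Necessity and a geometric form of the condition

The remaining results are supplements, and the proof of Theorem 3.1 does not depend on them. Write $\mathrm{Conv}$ and $\mathrm{Aff}$ for the convex and affine hulls of the columns of a matrix. Both are empty when there are no columns.

**Proposition 3.3.** *Suppose that $x^*$ is the only solution of (1). Let $i\in S$ and $T:=S\setminus\{i\}$. The following are equivalent:*

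*(a) $\gamma_i>0$;*

*(b) $x^*$ is the only solution of the $i$'th program in (2);*

*(c) $\mathrm{Aff}(A_T)\cap\mathrm{Conv}(A_{T^c})=\emptyset$.*

*Proof.* The columns of $A_S$ are affinely independent. Otherwise some $h\neq0$ supported in $S$ would satisfy $Ah=0$ and $1^Th=0$, and $x^*+\varepsilon h$ would be a second solution of (1) for small $\varepsilon>0$. Thus the matrix obtained by appending the row $1^T$ to $A_S$ has a left inverse, and on $D$ the vector $u$ is an affine function of the probability vector $y$. The closed set $D$ is therefore compact, so (a) holds exactly when $u_i>0$ for every $(u,y)\in D$.

(a) $\Rightarrow$ (b). This is Theorem 3.1.

(b) $\Rightarrow$ (a). Given $(u,y)\in D$, reverse (5) by setting $z_S=x_S^*-tu$ and $z_{S^c}=ty$. Since $x_S^*>0$, for small $t>0$ we have $z\in F$ and $z\ne x^*$. Then (b) gives $tu_i=x_i^*-z_i>0$.

(c) $\Rightarrow$ (a). Suppose that $(u,y)\in D$ has $u_i\le0$. In the identity

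$$A_Tu_T=(-u_i)\,a_i+A_{S^c}y,$$

the coefficients on each side sum to $1-u_i\ge1$, and those on the right are nonnegative. Dividing by $1-u_i$ gives a point of the intersection in (c).

(a) $\Rightarrow$ (c). A point of that intersection can be written as

$$A_Tv=\alpha a_i+A_{S^c}w,\qquad 1^Tv=\alpha+1^Tw=1,\quad \alpha\ge0,\quad w\ge0.$$

Affine independence rules out $\alpha=1$. Then $u_T=v/(1-\alpha)$, $u_i=-\alpha/(1-\alpha)$ and $y=w/(1-\alpha)$ define a point of $D$ with $u_i\le0$. $\square$

The substitution (5) and its reversal also show that $F=\{x^*\}$ exactly when $D$ is empty, that is, when $\mathrm{Aff}(A_S)\cap\mathrm{Conv}(A_{S^c})=\emptyset$. This is a form of the face condition familiar from the work of Donoho and Tanner [7]. Condition (c) is the same test with one index removed from $S$. In this precise sense, maximizing a coordinate gains one atom over solving the feasibility problem.

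## 4 A Numerical Counterexample

Corollary 3.2 of [1] asserts that $\hat x_{\min}=x^*$ whenever $\mathrm{Conv}(A_{S^c})$ avoids an extreme point of $\mathrm{Conv}(A_S)$. This can fail even when the two convex hulls are disjoint. Take

$$A=\begin{pmatrix}1&0&0&5&-3&1\\0&1&0&-3&5&1\\0&0&0&1&1&-1\end{pmatrix},\qquad x^*=\tfrac1{18}(6,6,6,0,0,0)^T,\qquad b=Ax^*,$$

so that $S=\{1,2,3\}$. The sum of the first two entries is at most $1$ for every column of $A_S$, and equals $2$ for every column of $A_{S^c}$. The two convex hulls are therefore disjoint.

Solving the equality constraints shows that $F$ consists of the nonnegative vectors of the form

$$\left(\tfrac13-6r+2s,\ \ \tfrac13+2r-6s,\ \ \tfrac13+2r+2s,\ \ r,\ \ s,\ \ r+s\right)^T.$$

If $r,s>0$, entries $3,4,5,6$ are positive. If $r>0=s$, entries $2,3,4,6$ are positive. If $s>0=r$, entries $1,3,5,6$ are positive. Hence $x^*$, which corresponds to $r=s=0$, is the only solution of (1).

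However, $F$ contains

$$\tfrac1{18}(0,8,8,1,0,1)^T\qquad\text{and}\qquad\tfrac1{18}(8,0,8,0,1,1)^T.$$

In each of the six coordinates, at least one of these vectors strictly exceeds $x^*$. Thus $x^*$ solves none of the programs (2), and $\hat x_{\min}\ne x^*$ however ties are broken.

The example is consistent with Theorem 3.1. Applying (5) to these two vectors gives $u=(3,-1,-1)^T$ and $u=(-1,3,-1)^T$, so every $\gamma_i$ is negative. Because $u$ may have negative entries, the condition involves all of $\mathrm{Aff}(A_S)$, and it is not enough to inspect $\mathrm{Conv}(A_S)$.

## 5 Conclusions and Future Directions

The recovery theorem of [1] follows from the single substitution (5). When the sparsest measure is unique, the condition of the theorem is both necessary and sufficient for unique recovery by the corresponding linear program. Proposition 3.3(c) is its geometric form. A natural next step is to extend inequality (6) to vectors that satisfy the moment constraints only approximately, and so obtain error bounds for the noisy estimator of [1].

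## References

[1] M. Pilanci, L. El Ghaoui and V. Chandrasekaran, *"Recovery of sparse probability measures via convex programming"*. Advances in Neural Information Processing Systems 25, 2012.

[2] A. Kyrillidis, S. Becker, V. Cevher and C. Koch, *"Sparse projections onto the simplex"*. International Conference on Machine Learning, 2013.

[3] P. Li, S. S. Rangapuram and M. Slawski, *"Methods for sparse and low-rank recovery under simplex constraints"*. arXiv:1605.00507, 2016.

[4] O. L. Mangasarian, *"Uniqueness of solution in linear programming"*. Linear Algebra and its Applications, 25:151–162, 1979.

[5] T. S. Jayram, S. Pal and V. Arya, *"Recovery of a sparse integer solution to an underdetermined system of linear equations"*. arXiv:1112.1757, 2011.

[6] M. A. Khajehnejad, A. G. Dimakis, W. Xu and B. Hassibi, *"Sparse recovery of positive signals with minimal expansion"*. arXiv:0902.4045, 2009.

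[7] D. L. Donoho and J. Tanner, *"Sparse nonnegative solution of underdetermined linear equations by linear programming"*. Proceedings of the National Academy of Sciences, 102(27):9446–9451, 2005.
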